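\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\DoI}{\mathsf{DoI}}
\newcommand{\PoS}{\mathsf{PoS}}

\title{One Agent Suffices:\\ Short Proofs for Single-Peaked Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swap Schelling Games model residential segregation by agents of two types who trade places on a graph. In the single-peaked variant of Bil\`o, Bil\`o, Lenzner and Molitor (IJCAI 2022), an agent is happiest when a $\Lambda$-fraction of her neighborhood shares her type. Their main theorem locates a threshold at $\Lambda=1/2$: on almost regular graphs, profitable swaps always converge if $\Lambda\le 1/2$, while equilibria can fail to exist for every $\Lambda>1/2$. We give a short proof. A single lemma about one of the two swapping agents replaces the original case analysis, and it also yields equilibria on bipartite graphs for $\Lambda=1/2$. In addition, we reprove their $O(1/\Lambda)$ bound on the Price of Stability, for almost regular graphs and $\Lambda\le 1/2$, by one exchange step and an edge count. This improves the bound to $3$ if the graph is regular or if $\Lambda\ge 1/(\delta+1)$, where $\delta$ is the minimum degree.
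\end{abstract}

\section{Introduction}

Many cities are divided into large areas inhabited mostly by one group. \citet{Sch71} showed that mild individual preferences for similar neighbors are enough to produce such patterns. His model has since been turned into a family of strategic games on graphs, for which the first questions are whether stable placements exist, whether the agents reach them, and how integrated they are.

In most of these games, additional same-type neighbors never hurt. Motivated by survey data, \citet{BBLM22} studied agents who instead prefer a mixed neighborhood, with an ideal same-type fraction $\Lambda$. Their main theorem says that equilibria are guaranteed on almost regular graphs exactly when the agents are tolerant, that is, when $\Lambda\le 1/2$. This paper derives that theorem from a simple fact: when two tolerant agents swap profitably, the one who had the larger same-type fraction lowers it.

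\paragraph{Model}
Let $G=(V,E)$ be a connected graph with $n$ nodes, $m$ edges, minimum degree $\delta$, maximum degree $\Delta$ and independence number $\alpha$. It is \emph{regular} if $\Delta=\delta$ and \emph{almost regular} if $\Delta\le\delta+1$. We write $N[v]$ for the set consisting of $v$ and its neighbors, and $N[B]=\bigcup_{v\in B}N[v]$ for $B\subseteq V$.

A \emph{game} $(G,b,\Lambda)$ has $b$ blue and $n-b$ red agents, where $1\le b\le n/2$, and a \emph{peak} $\Lambda\in(0,1)$. A \emph{strategy profile} $\sigma$ is a bijection from the agents to the nodes, and each node takes the color of its occupant. Let $f_i(\sigma)$ be the fraction of nodes in $N[\sigma(i)]$ that have the color of agent $i$. Her utility is $p(f_i(\sigma))$, where $p:[0,1]\to[0,1]$ is any function such that
\begin{itemize}
\item[(i)] $p$ increases strictly on $[0,\Lambda]$, from $p(0)=0$ to $p(\Lambda)=1$;
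\item[(ii)] $p(z)=p\bigl(\frac{\Lambda}{1-\Lambda}(1-z)\bigr)$ for $z\in[\Lambda,1]$.
\end{itemize}
Thus $p$ decreases strictly on $[\Lambda,1]$ and vanishes only at $0$ and $1$.

When agents $i$ and $j$ exchange their nodes, $\sigma$ becomes $\sigma_{ij}$. This \emph{swap} is \emph{profitable} if both agents strictly gain. Two agents of the same color merely exchange their utilities, so their swap is never profitable. A profile without profitable swaps is a \emph{swap equilibrium} (SE). The \emph{potential} $\Phi(\sigma)$ is the number of monochromatic edges.

Agent $i$ is \emph{segregated} if $f_i(\sigma)=1$. The \emph{degree of integration} $\DoI(\sigma)$ counts the agents who are not segregated, and $\sigma^*$ denotes a profile maximizing it. The \emph{Price of Stability} $\PoS(G,b,\Lambda)$ is $\DoI(\sigma^*)$ divided by the largest degree of integration of a SE.

\paragraph{Related Work}
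For monotone utilities, potential arguments for swaps on regular graphs go back to \citet{CLM18} and \citet{E19}. \citet{BBLM20} extended them to almost regular graphs by rounding an inequality between integers. The degree of integration is due to \citet{A21}.

The closest work is \citet{BBLM22}, which introduces the model and contains the only earlier proofs we know of the results treated here. From it we keep the potential $\Phi$, the swap identities, the rounding step, the inequality $p(1-s)\le p(s)$ for $s<\Lambda\le1/2$, and the idea of placing one color on an independent set. Further borrowed arguments are marked where they occur. \citet{FLMS23} study the variant in which single-peaked agents jump to empty nodes; there, convergence can fail on regular graphs even for $\Lambda\le1/2$.

Our exchange step removes the member of a set that covers the fewest nodes on its own. This is a standard device in local search for coverage problems, cf.\ the interchange heuristic of \citet{NWF78}.

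\paragraph{Our Contribution}
We prove the main theorem of \citet{BBLM22} in full, for every admissible $p$ and with the same bound of $m$ swaps. The original convergence proof classifies swapping pairs by their sides of the peak, their adjacency and their degrees, which takes one observation and four lemmas. We replace all five by Lemma~\ref{lem:key}, whose proof is one chain of inequalities. The same lemma gives existence on bipartite graphs for $\Lambda=1/2$.

We also simplify their bound on the Price of Stability on almost regular graphs. Its original proof builds a hierarchy of greedy \textsc{$k$-Max-Cut} partitions and combines it with a balanced $k$-partition. We just take an independent set of size $b$ with the largest closed neighborhood, and obtain a better bound. Table~\ref{tab} lists the results. All proofs are self-contained. We do not revisit the other results of that paper, such as those on the Price of Anarchy and on computational hardness.

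\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
graphs & peak & \citet{BBLM22} & this paper\\
\midrule
almost regular & $\Lambda\le\frac12$ & SE within $m$ swaps (Thm.~1) & same (Thm.~\ref{thm:conv})\\[2pt]
$6$-cycle, $b=3$ & $\Lambda>\frac12$ & no SE (Thm.~2) & same (Thm.~\ref{thm:none})\\[2pt]
$\alpha\ge b$, e.g., bipartite & $\frac1{\delta+1}\le\Lambda\le\frac12$ & SE exists (Thm.~4) & same (Thm.~\ref{thm:ind})\\[2pt]
\midrule
bipartite & $\Lambda=\frac12$ & $\PoS\le2$ (Thm.~10) & same (Thm.~\ref{thm:bip})\\[2pt]
almost regular & $\frac1{\delta+1}\le\Lambda\le\frac12$ & $\PoS=O(1/\Lambda)$ (Thms.~13, 14) & $\PoS\le3$ (Thm.~\ref{thm:pos})\\[2pt]
almost regular & $\Lambda\le\frac12$ & $\PoS=O(1/\Lambda)$ (Thms.~5, 13, 14) & $\PoS\le1+1/\Lambda$ (Cor.~\ref{cor:pos})\\
\bottomrule
\end{tabular}
\caption{The results proved here and their counterparts in the arXiv version of the original paper.}
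\label{tab}
\end{table}

\section{Preliminaries}

Fix a profile $\sigma$ and two agents $i$ and $j$ of different colors. Throughout the paper we write
\[
f_i(\sigma)=\frac xy\quad\text{and}\quad f_j(\sigma)=\frac{x'}{y'},
\qquad\text{where } y=|N[\sigma(i)]| \text{ and } y'=|N[\sigma(j)]|.
\]
Every agent counts herself, so $x$ and $x'$ are positive integers. Put $\varepsilon=0$ if $\sigma(i)$ and $\sigma(j)$ are adjacent, and $\varepsilon=1$ otherwise.

Before the swap, $y-x$ nodes of $N[\sigma(i)]$ have the color of $j$. The swap adds $\sigma(i)$ to these nodes and, in the adjacent case, removes $\sigma(j)$. By this count and its symmetric counterpart,
\begin{equation}\label{eq:swap}
f_j(\sigma_{ij})=\frac{y-x+\varepsilon}{y}
\quad\text{and}\quad
f_i(\sigma_{ij})=\frac{y'-x'+\varepsilon}{y'}.
\end{equation}
Each of the four numerators above is one more than the number of monochromatic edges at the respective node. The swap affects only edges at $\sigma(i)$ or $\sigma(j)$, and an edge joining these two nodes is monochromatic neither before nor after it. Therefore
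\begin{equation}\label{eq:pot}
\Phi(\sigma)-\Phi(\sigma_{ij})
=x+x'-(y-x+\varepsilon)-(y'-x'+\varepsilon)
=2(x+x'-\varepsilon)-(y+y').
\end{equation}

The following lemma holds on every graph.

\begin{lemma}\label{lem:key}
Let $\Lambda\le1/2$. If the swap of $i$ and $j$ is profitable and $f_i(\sigma)\ge f_j(\sigma)$, then $f_i(\sigma_{ij})<f_i(\sigma)$.
\end{lemma}

\begin{proof}
Let $s=f_i(\sigma)$ and $t=f_i(\sigma_{ij})$, and suppose that $t\ge s$. Since $p(t)>p(s)$ and $p$ decreases on $[\Lambda,1]$, we have $s<\Lambda\le 1/2$. By \eqref{eq:swap}, $t\ge1-f_j(\sigma)\ge1-s>\Lambda$. As $\frac{\Lambda}{1-\Lambda}\le1$, we reach the contradiction
\[
p(t)\le p(1-s)=p\Bigl(\frac{\Lambda}{1-\Lambda}\,s\Bigr)\le p(s).\qedhere
\]
\end{proof}

\section{Existence of Equilibria}

We begin with the positive half of the main theorem.

\begin{theorem}\label{thm:conv}
Let $G$ be almost regular and $\Lambda\le1/2$. Then every profitable swap in $(G,b,\Lambda)$ decreases $\Phi$. Hence, from any profile, profitable swaps performed in any order lead to a SE within $m$ steps.
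\end{theorem}

\begin{proof}
Name the swapping agents so that $f_i(\sigma)\ge f_j(\sigma)$. Lemma~\ref{lem:key} and \eqref{eq:swap} give $1-\frac{x'-\varepsilon}{y'}<\frac xy$. Since $x'-\varepsilon\ge0$, this yields
\[
1<\frac xy+\frac{x'-\varepsilon}{y'}\le\frac{x+x'-\varepsilon}{\min\{y,y'\}}.
\]
By integrality and $|y-y'|\le1$,
\[
x+x'-\varepsilon\ \ge\ \min\{y,y'\}+1\ >\ \frac{y+y'}2.
\]
So $\Phi$ decreases by \eqref{eq:pot}. As $\Phi$ takes values in $\{0,\dots,m\}$, this can happen at most $m$ times.
\end{proof}

The negative half is witnessed by a graph that is both regular and bipartite. The example and its short analysis are those of \citet[Theorem~2]{BBLM22}.

\begin{theorem}\label{thm:none}
If $\Lambda>1/2$, then the game on the $6$-cycle with $b=3$ has no SE.
\end{theorem}

\begin{proof}
First, $p(2/3)>p(1/3)$. For $\Lambda\ge2/3$ this follows from (i). Otherwise $p(2/3)=p\bigl(\frac{\Lambda}{3(1-\Lambda)}\bigr)$ and $\frac13<\frac{\Lambda}{3(1-\Lambda)}<\Lambda$, so (i) applies again.

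Up to rotation and reflection, the colorings are \texttt{BBBRRR}, \texttt{BBRBRR} and \texttt{BRBRBR}. In the first, the two segregated agents can swap and raise their utilities from $0$ to $p(1/3)$. The other two contain the segment \texttt{BRBR}, whose middle agents can swap and raise their utilities from $p(1/3)$ to $p(2/3)$.
\end{proof}

Lemma~\ref{lem:key} also provides equilibria on graphs that are far from regular.

\begin{theorem}\label{thm:ind}
Let $\frac1{\delta+1}\le\Lambda\le1/2$. If one color class of a profile $\sigma$ is an independent set of $G$, then $\sigma$ is a SE.
\end{theorem}

\begin{proof}
Suppose that an agent $i$ of the independent class has a profitable swap with an agent $j$. We have $x=1$. If $\varepsilon=1$, then \eqref{eq:swap} gives $f_j(\sigma_{ij})=1$, and $j$ does not gain. So $\varepsilon=0$, and by \eqref{eq:swap} the fractions of both agents change by the same amount $1-f_i(\sigma)-f_j(\sigma)$. By Lemma~\ref{lem:key} one of the fractions decreases, hence both do. But $f_i(\sigma)=1/y\le\Lambda$, so $i$ loses utility, a contradiction.
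\end{proof}

\begin{corollary}\label{cor:bip}
If $G$ is bipartite and $\Lambda=1/2$, then a SE exists and can be found in linear time.
\end{corollary}

\begin{proof}
The larger side has at least $n/2\ge b$ nodes, so all blue agents fit on it. Since $\delta\ge1$, Theorem~\ref{thm:ind} applies.
\end{proof}

\section{Price of Stability}

Let $B$ be the set of blue nodes of a profile $\sigma$. All agents outside $N[B]$ are segregated, so
\begin{equation}\label{eq:opt}
\DoI(\sigma)\le|N[B]|\le\min\{n,(\Delta+1)b\}.
\end{equation}
If $B$ is independent, then every blue agent has a red neighbor, and so $\DoI(\sigma)=|N[B]|$. In view of Theorem~\ref{thm:ind}, we therefore look for independent sets with a large closed neighborhood.

\paragraph{Bipartite Graphs}
For completeness, we give a condensed form of the argument of \citet[Theorem~10]{BBLM22}.

\begin{theorem}\label{thm:bip}
If $G$ is bipartite, then $\PoS(G,b,1/2)\le2$.
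\end{theorem}

\begin{proof}
Let $B^*$ be the set of blue nodes of $\sigma^*$. By \eqref{eq:opt}, one side $W$ of the bipartition satisfies $|N[B^*\cap W]|\ge\DoI(\sigma^*)/2$. If $|W|\ge b$, place the blue agents on a subset of $W$ that contains $B^*\cap W$. Otherwise place all $n-b\ge n/2$ red agents in $V\setminus W$, where none of them is segregated. Either way, the profile is a SE by Theorem~\ref{thm:ind}, and its degree of integration is at least $\DoI(\sigma^*)/2$.
\end{proof}

\paragraph{Almost Regular Graphs}
Here we need not inspect $\sigma^*$ at all. If there is an independent set of size $b$, then there is one that comes within a factor $3$ of the trivial bound \eqref{eq:opt}.

\begin{lemma}\label{lem:cover}
If $G$ is almost regular and $1\le b\le\alpha$, then some independent set $B$ of size $b$ satisfies $|N[B]|\ge\frac13\min\{n,(\Delta+1)b\}$.
\end{lemma}

\begin{proof}
Among the independent sets of size $b$, choose $B$ to maximize $D=|N[B]|$. We assume $D<(\Delta+1)b/3$ and show $D\ge n/3$. Since $D\ge b$, the assumption forces $\Delta>2$, and so $D/b<(\Delta+1)/3\le\Delta/2$.

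The $b$ sets $N[B]\setminus N[B\setminus\{u\}]$, for $u\in B$, are pairwise disjoint subsets of $N[B]$. Hence there is a node $u\in B$ whose removal from $B$ shrinks $N[B]$ by at most $D/b\le\Delta/2$ nodes.

Consider any $v\notin N[B]$. Replacing $u$ by $v$ gives another independent set of size $b$. Its closed neighborhood loses at most $\Delta/2$ nodes of $N[B]$ and gains all of $N[v]\setminus N[B]$. By the choice of $B$, we get $|N[v]\setminus N[B]|\le\Delta/2$. Since $|N[v]|\ge\delta+1\ge\Delta$, the node $v$ has at least $\Delta/2$ neighbors in $N[B]$.

Counting the edges between $V\setminus N[B]$ and $N[B]$ now gives $(n-D)\Delta/2\le D\Delta$, that is, $D\ge n/3$.
\end{proof}

\begin{theorem}\label{thm:pos}
Let $G$ be almost regular and $\Lambda\le1/2$. If $\Lambda\ge\frac1{\delta+1}$ or $G$ is regular, then $\PoS(G,b,\Lambda)\le3$. If in addition $b\ge\alpha$, then $\PoS(G,b,\Lambda)=1$.
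\end{theorem}

\begin{proof}
Suppose that $b\le\alpha$, and let $\sigma$ place the blue agents on the set $B$ from Lemma~\ref{lem:cover}. If $\Lambda\ge\frac1{\delta+1}$, then $\sigma$ is a SE by Theorem~\ref{thm:ind}. If $G$ is regular, then $\sigma$ has $\Delta b$ bichromatic edges, the most possible, so it minimizes $\Phi$ and is a SE by Theorem~\ref{thm:conv}. By \eqref{eq:opt}, $\DoI(\sigma)=|N[B]|\ge\DoI(\sigma^*)/3$. For $b=\alpha$, the independent set $B$ is maximal, so $\DoI(\sigma)=|N[B]|=n$.

For $b>\alpha$ we argue as \citet[Theorem~13]{BBLM22}. Let $\sigma$ minimize $\Phi$; it is a SE by Theorem~\ref{thm:conv}. Suppose that some agent $i$ is segregated. Both color classes have more than $\alpha$ nodes, so some agent $j$ of the other color has a neighbor of her own color. Then $x=y$ and $x'\ge2$, which gives $x+x'-\varepsilon\ge y+1>(y+y')/2$. By \eqref{eq:pot}, swapping $i$ and $j$ decreases $\Phi$, a contradiction. Thus $\DoI(\sigma)=n$.
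\end{proof}

The original bound $\min\{\Delta+1,O(1/\Lambda)\}$ now follows for all peaks up to $1/2$, with explicit constants.

\begin{corollary}\label{cor:pos}
If $G$ is almost regular and $\Lambda\le1/2$, then $\PoS(G,b,\Lambda)\le1+\min\{\Delta,1/\Lambda\}$.
\end{corollary}

\begin{proof}
A SE $\sigma$ exists by Theorem~\ref{thm:conv}. As noted by \citet[Lemma~5]{BBLM22}, it cannot have segregated agents of both colors, since two such agents would obtain positive utility by swapping. So $\DoI(\sigma)\ge b$, and \eqref{eq:opt} gives $\PoS\le1+\Delta$. This proves the claim if $\Delta\le1/\Lambda$. Otherwise $\Lambda>1/\Delta\ge\frac1{\delta+1}$, and Theorem~\ref{thm:pos} gives $\PoS\le3\le1+1/\Lambda$.
\end{proof}

\section{Conclusion and Future Work}

Convergence for tolerant agents on almost regular graphs follows from looking at just one of the two swapping agents. Since the proof of Lemma~\ref{lem:key} uses only her utility function, it remains valid if each agent has her own function satisfying (i) and (ii), with her own peak in $(0,1/2]$. Swaps within a color may then be profitable, but they preserve the coloring and increase the sum of the utilities, while all other profitable swaps decrease $\Phi$. Hence, on almost regular graphs, every sequence of profitable swaps is finite in this more general model as well.

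The constant $3$ in Theorem~\ref{thm:pos} cannot be lowered below $2$. Take the complete bipartite graph $K_{\delta,\delta}$ with $\delta\ge2$, $b=2$ and $\Lambda=\frac1{\delta+1}$. With the blue agents on opposite sides, the degree of integration is $2\delta$. This profile is not a SE, because swapping a blue agent with a red neighbor lowers their fractions from $\frac2{\delta+1}$ and $\frac{\delta}{\delta+1}$ to $\frac1{\delta+1}$ and $\frac{\delta-1}{\delta+1}$, both still at least $\Lambda$. So every SE has both blue agents on one side, and $\PoS=\frac{2\delta}{\delta+2}$. We leave open the best constant between $2$ and $3$. Our arguments also do not settle the question of \citet{BBLM22} whether a SE exists on every graph when $\Lambda\le1/2$.

\begin{thebibliography}{9}

\bibitem[Agarwal et~al.(2021)]{A21}
A.~Agarwal, E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris.
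Schelling games on graphs.
\emph{Artificial Intelligence}, 301:103576, 2021.

\bibitem[Bil\`o et~al.(2020)]{BBLM20}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Topological influence and locality in swap Schelling games.
In \emph{MFCS 2020}, pages 15:1--15:15, 2020. arXiv:2005.02752.

\bibitem[Bil\`o et~al.(2022)]{BBLM22}
D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor.
Tolerance is necessary for stability: Single-peaked swap Schelling games.
In \emph{IJCAI 2022}, pages 81--87, 2022. Full version: arXiv:2204.12599.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor.
Schelling segregation with strategic agents.
In \emph{SAGT 2018}, pages 137--149, 2018.

\bibitem[Echzell et~al.(2019)]{E19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl.
Convergence and hardness of strategic Schelling segregation.
In \emph{WINE 2019}, pages 156--170, 2019.

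\bibitem[Friedrich et~al.(2023)]{FLMS23}
T.~Friedrich, P.~Lenzner, L.~Molitor, and L.~Seifert.
Single-peaked jump Schelling games.
arXiv:2302.12107, 2023.

\bibitem[Nemhauser et~al.(1978)]{NWF78}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Schelling(1971)]{Sch71}
T.~C. Schelling.
Dynamic models of segregation.
\emph{Journal of Mathematical Sociology}, 1(2):143--186, 1971.

\end{thebibliography}

\end{document}
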